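\documentclass[journal]{IEEEtran}
\usepackage{mathtools,amssymb,bm}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]
\newcommand{\F}{\bm{\mathcal{F}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ba}{{\bm{a}}}
\newcommand{\bb}{{\bm{b}}}
\newcommand{\bk}{{\bm{k}}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\ff}{{\bm{f}}}

\begin{document}
\title{A Short Proof that Two-Dimensional Line Spectral Estimation Is Robust to Spiky Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-dimensional line spectrum can be separated from spiky noise by minimizing a total variation norm plus an $\ell_1$ norm. A theorem of Valiulahi, Haddadi and Amini guarantees success with probability $1-\epsilon$ from $n\times n$ samples, if the frequencies are $3.36/(n-1)$ apart and the numbers of sources and spikes are at most of order $n^2/\log^2(n^2/\epsilon)$. We give a short, self-contained proof with the same separation constant. An explicit sum of squares gives the noiseless certificate, at the cost of one kernel sum that is bounded by hand. A symmetrization argument then handles the noise, without random kernels or matrix concentration. The proof also saves one logarithm and allows arbitrary noise values.
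\end{abstract}

\begin{IEEEkeywords}
Line spectral estimation, spiky noise, total variation norm, sum of squares, symmetrization.
\end{IEEEkeywords}

\section{Introduction}
Line spectral estimation (LSE) asks for the frequencies of a sum of sinusoids, given finitely many samples. In radar and imaging the frequencies have several coordinates, and faulty sensors may destroy some samples. We consider the two-dimensional signal
\begin{align}\label{signal}
X_{\bk}=\sum_{i=1}^{r}d_ie^{j2\pi\ff_i^T\bk},\qquad \bk\in J=\{1,\dots,n\}^2,
\end{align}
with frequencies $\ff_i\in[0,1)^2$ and amplitudes $d_i=|d_i|e^{j\phi_i}\neq0$.

Cand\`es and Fernandez-Granda \cite{cfg} showed that total variation (TV) minimization recovers separated frequencies from clean samples. Their dual certificate combines translates of a kernel and its derivatives, and it is bounded separately near to and far from the frequencies. Computer-assisted refinements lowered the required separation to $2.52/(n-1)$ in one dimension \cite{fg} and to $3.36/(n-1)$ in two \cite{vdhp}. Missing samples were treated in \cite{tang,chichen} by making the kernel random.

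For spiky noise, Chen and Chi \cite{chenchi} analyzed a matrix completion method. Fernandez-Granda, Tang, Wang and Zheng \cite{ftwz} analyzed the sum of a TV norm and an $\ell_1$ norm in one dimension. Their argument was carried to two dimensions by Valiulahi, Haddadi and Amini \cite{vha}, whose theorem is our subject, and to multiple snapshots in \cite{mmv}. These three proofs restrict the kernel to the clean samples and invert a random interpolation matrix. They then compare the resulting polynomial and its derivatives with the noiseless certificate, for which they import the numerical bounds of \cite{fg} or \cite{vdhp}. We know of no earlier proof by another route.

Our proof imports no certificate, and it has two steps. First, we write down nonnegative polynomials $q_i$ with $q_i(\ff_i)=1$ and $\sum_iq_i\le1$. The inequality comes from orthogonal projection and the addition formula for the sine, so no kernel derivative or Hessian has to be estimated. These polynomials certify all complex sign patterns at once. Second, we leave the certificate unchanged when noise is present. We show instead that no perturbation of the spectrum gains enough on the corrupted samples to pay for itself. This reduces to scalar moment generating functions.

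Several ingredients are known. Interpolation by nonnegative polynomials goes back to Fej\'er. Orthogonal projection gives a sum-of-squares certificate for \emph{positive} measures in \cite{kunis}. Splitting a diagonally dominant matrix into $2\times2$ blocks is standard \cite{boman}, and rotating those blocks was suggested by the use of Gram matrices in quantum query algorithms \cite{bss}. We have not found the resulting formula (\ref{sos}) in the literature. Comparing the $\ell_1$ mass on and off the corrupted set is Logan's argument \cite{logan}; see \cite{chende} for randomly placed outliers. Weighting a perturbation by its squared distance to the frequencies comes from the stability analyses \cite{cfgnoisy,tbr}. The second step adapts Talagrand's method for sampling subspaces of $L_1$ \cite{talagrand}, \cite[Sec.~8]{cohenpeng}.

Section \ref{sec.model} fixes the model and Section \ref{sec.tv} states the theorem. Section \ref{sec.cert} derives it from two propositions, one for each step. Section \ref{sec.con} concludes, and the Appendix proves both propositions.

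\textbf{Notation}.
Vectors and matrices are bold, and $j=\sqrt{-1}$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ and the sign $\mathrm{sgn}$ of an array are taken entrywise. The restriction of $\bm H$ to $\Omega$ is $\bm H_\Omega$. For a function $g$, $\|g\|_\infty$ is the supremum norm and $g^{i_1i_2}$ is a partial derivative. A trigonometric polynomial $g(\ff)=\sum_\bk\hat g_\bk e^{j2\pi\ff^T\bk}$ has degree at most $D$ if $\hat g_\bk=0$ for $\|\bk\|_\infty>D$. The spectrum of a function on $\mathbb R^2$ is the support of its Fourier transform, with the same factor $2\pi$ in the exponent. The letters $c$ and $C$ denote positive numerical constants that may change from line to line.

\section{Problem Formulation}\label{sec.model}
A measure means a finite complex Borel measure on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. Let $T=\{\ff_1,\dots,\ff_r\}$ be fixed and let $\bm\mu=\sum_id_i\delta(\ff-\ff_i)$. The data are
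\begin{align}
\bm Y=\F\bm\mu+\bm Z,\qquad(\F\bm\nu)_\bk=\int e^{j2\pi\ff^T\bk}\,d\bm\nu(\ff),
\end{align}
where $\bk\in J$ and the noise $\bm Z$ vanishes outside $\Omega\subset J$. There are two random elements:
\begin{itemize}
\item the phases $\phi_i$ are independent and uniform on $[0,2\pi)$;
\item each $\bk\in J$ lies in $\Omega$ independently with probability $s/n^2$, where $s$ is a nonnegative integer.
\end{itemize}
The proof also covers a uniformly random $\Omega$ with $|\Omega|=s$. The proofs in \cite{ftwz,vha} use random phases for $\bm Z$ as well; ours does not.

\section{Robust Total Variation Minimization}\label{sec.tv}
\begin{defn}
Let $\mathrm{dist}$ be the wrap-around $\ell_\infty$ distance on $\mathbb T^2$. The minimum separation of $T$ is $\Delta(T)=\min_{i\ne l}\mathrm{dist}(\ff_i,\ff_l)$. A minimum over the empty set is $+\infty$.
\end{defn}

With $\|\bm\nu\|_\TV=|\bm\nu|(\mathbb T^2)$, the program studied in \cite{vha} is
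\begin{align*}
\mathrm P_{\mathrm{TN}}:\ \min_{\tilde{\bm\mu},\tilde{\bm Z}}\ \|\tilde{\bm\mu}\|_\TV+\lambda\|\tilde{\bm Z}\|_1\ \ \text{s.t.}\ \ \bm Y=\F\tilde{\bm\mu}+\tilde{\bm Z}.
\end{align*}

\begin{thm}\label{thm.main}
There is a numerical constant $c_0>0$ with the following property. Let $n\ge4\times10^3$, $\lambda=1/n$, $0<\epsilon<1$ and $L=\log(n^2/\epsilon)$. In the model of Section \ref{sec.model}, suppose that
\begin{align}\label{hyp}
\Delta(T)\ge\frac{3.36}{n-1},\qquad\max\{r,s,L\}\le\frac{c_0n^2}{L}.
\end{align}
Then, with probability at least $1-\epsilon$, the pair $(\bm\mu,\bm Z)$ is the unique solution of $\mathrm P_{\mathrm{TN}}$ for every $\bm Z$ supported in $\Omega$.
\end{thm}

This contains \cite[Theorem III.1]{vha}, which assumes $r,s\le c_0n^2/L^2$. Indeed, if $r=s=0$, then $\bm Y=\bm0$ and there is nothing to prove. Otherwise that assumption gives $1\le c_0n^2/L^2$, and (\ref{hyp}) follows because $L\ge1$.

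In \cite{vha} the randomness of the phases is stated with the signal model, not repeated in the theorem. It cannot be dropped. Let $n$ be an even square and put unit masses on the grid of step $1/(2\sqrt n)$. Then $\|\bm\mu\|_\TV=r=4n$ but $\lambda\|\F\bm\mu\|_1=n$, so $(\bm0,\bm Y)$ costs less than $(\bm\mu,\bm Z)$.

\section{Construction of the Dual Certificate}\label{sec.cert}
Multiplying all measures by one character translates $J$. It preserves TV norms and the law of the phases. We may therefore take $J=\{1-\lceil n/2\rceil,\dots,\lfloor n/2\rfloor\}^2$. Let $\mathcal P$ be the space of polynomials with coefficients supported in $J$. It contains all polynomials of degree at most $(n-1)/2$, and
\begin{align}\label{pairing}
\int g\,d\bm\nu=\sum_{\bk\in J}\hat g_\bk(\F\bm\nu)_\bk,\qquad g\in\mathcal P.
\end{align}
Put $M=\lfloor(n-1)/504\rfloor$. Since $n\ge4000$, we have $M\ge n/600$.

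\begin{prop}[Proof in Section \ref{app.det}]\label{prop.det}
If $\Delta(T)\ge3.36/(n-1)$, there are polynomials $q_1,\dots,q_r\ge0$ of degree at most $(n-1)/2-M$, depending only on $T$ and $n$, such that
\begin{align}
&q_i(\ff_i)=1,\qquad\int_{\mathbb T^2}q_i\le\frac{C}{n^2},\label{q1}\\
&W(\ff):=1-\sum_iq_i(\ff)\ge c\min\{1,n^2\mathrm{dist}(\ff,T)^2\}.\label{q2}
\end{align}
\end{prop}

In particular, $q_i(\ff_l)=0$ for $l\ne i$, and $W$ vanishes exactly on $T$. We measure a perturbation $\bm\nu$ of the spectrum by
\begin{align}
N(\bm\nu)=\|\F\bm\nu\|_1+n\int W\,d|\bm\nu|.
\end{align}
This is a norm. If $N(\bm\nu)=0$, then $\bm\nu$ is supported on $T$, and $\bm\nu(\{\ff_i\})=\int q_i\,d\bm\nu=0$ by (\ref{pairing}).

\begin{prop}[Proof in Section \ref{app.rand}]\label{prop.rand}
Assume (\ref{hyp}) with $c_0$ small enough. With probability at least $1-\epsilon/4$,
\begin{align}\label{nsp}
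\|(\F\bm\nu)_\Omega\|_1\le\tfrac14N(\bm\nu)\quad\text{for every measure }\bm\nu.
\end{align}
For a uniformly random $\Omega$ of size $s$, the probability is at least $1-\epsilon/2$.
\end{prop}

\begin{IEEEproof}[Proof of Theorem \ref{thm.main}]
The certificate is
\begin{align}
Q=\sum_{i=1}^re^{-j\phi_i}q_i.
\end{align}
It satisfies $\int Q\,d\bm\mu=\|\bm\mu\|_\TV$ and $|Q|\le1-W$. By (\ref{q1}), each $\hat Q_\bk$ is a sum of $r$ independent centered terms of modulus at most $C/n^2$. Hoeffding's inequality \cite{hoeffding} says that a sum of $r$ independent centered variables in $[-B,B]$ exceeds $t$ in modulus with probability at most $2e^{-t^2/(2rB^2)}$. Applied to real and imaginary parts, it gives
\begin{align}\label{flat}
\max_{\bk\in J}|\hat Q_\bk|\le\frac1{4n},
\end{align}
except with probability $4n^2e^{-cn^2/r}\le4n^2e^{-2L}\le\epsilon/2$, provided $c_0$ is small. (If $r=0$, then $Q=0$.)

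Suppose that (\ref{nsp}) and (\ref{flat}) hold. Any other feasible pair has the form $(\bm\mu+\bm\nu,\bm Z-\bm H)$, with $\bm\nu\neq\bm0$ and $\bm H=\F\bm\nu$. Since $|Q|\le1-W$ and $W=0$ on $T$,
\begin{align*}
\|\bm\mu+\bm\nu\|_\TV&\ge\mathrm{Re}\int Q\,d(\bm\mu+\bm\nu)+\int W\,d|\bm\nu|\\
&\ge\|\bm\mu\|_\TV-\frac{\|\bm H\|_1}{4n}+\int W\,d|\bm\nu|,
\end{align*}
where the second line uses (\ref{pairing}) and (\ref{flat}). Since $\bm Z$ is supported in $\Omega$,
\begin{align*}
\|\bm Z-\bm H\|_1\ge\|\bm Z\|_1+\|\bm H\|_1-2\|\bm H_\Omega\|_1.
\end{align*}
Thus the cost increases by at least
\begin{align*}
\frac1n\Big(\frac34N(\bm\nu)-2\|\bm H_\Omega\|_1\Big)\ge\frac{N(\bm\nu)}{4n}>0.
\end{align*}
\end{IEEEproof}

\section{Conclusion}\label{sec.con}
Exact recovery under spiky noise follows from a nonnegative interpolating family on the frequencies and one $\ell_1$ inequality for the corrupted set. The constant $3.36$ matters only in the degree count for that family, which rests on $\sqrt2+\frac14<\frac53<1.68$. We have made no attempt to optimize $c_0$.

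\section{Appendix}
\subsection{Deterministic Certificate}\label{app.plane}
We first work in the plane, at unit separation. Let $P\subset\mathbb R^2$ satisfy $\|\ba-\bb\|_\infty\ge1$ for distinct $\ba,\bb\in P$. Define $K(\bx)=K_0(x_1)K_0(x_2)$, where
\begin{align*}
K_0(x)=\frac{\cos(\sqrt2\pi x)}{1-8x^2}=\frac\pi4\int_{-1}^1\cos\Big(\frac{\pi y}2\Big)e^{j\sqrt2\pi xy}\,dy.
\end{align*}
Thus $K$ is the Fourier transform of an even probability measure $\sigma$ on $[-1/\sqrt2,1/\sqrt2]^2$. Put $\theta(\bx)=\frac\pi4\min\{\|\bx\|_1,2\}$. The next lemma is the only numerical estimate on $K$ that we need.

\begin{lem}[Proof in Section \ref{app.tail}]\label{lem.tail}
For every $\ba\in P$,
\begin{align}\label{tail}
\sum_{\bb\in P\setminus\{\ba\}}w_{\ba\bb}\le0.99,\qquad w_{\ba\bb}:=\frac{|K(\bb-\ba)|}{\sin\theta(\bb-\ba)}.
\end{align}
\end{lem}

\begin{lem}\label{lem.plane}
There are continuous integrable functions $p_\ba\ge0$, $\ba\in P$, with spectrum in $[-\frac53,\frac53]^2$, such that $p_\ba(\ba)=1$ and $\sum_\ba p_\ba\le1$. If $P+\bm v=P$, then $p_{\ba+\bm v}(\bx)=p_\ba(\bx-\bm v)$.
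\end{lem}

\begin{IEEEproof}
\emph{Projection.} Let $G_{\ba\bb}=K(\ba-\bb)$. This matrix is real and symmetric with unit diagonal. By (\ref{tail}) and the Neumann series, it has an inverse whose absolute row and column sums are at most $100$. Define
\begin{align*}
\ell_\ba(\bx)=\sum_{\bb\in P}(\bm G^{-1})_{\ba\bb}K(\bx-\bb).
\end{align*}
These functions are real, continuous, and uniformly bounded in $L^2$ and $L^\infty$. Their spectra lie in $[-1/\sqrt2,1/\sqrt2]^2$. Also $\ell_\ba$ equals $1$ at $\ba$ and $0$ on the rest of $P$. Since $|K_0(x)|\le C/(1+x^2)$, we have $\sum_\ba|\ell_\ba(\bx)|<\infty$, so all sums below converge absolutely.

The exponentials $e_\bx(\bm y)=e^{j2\pi\bx^T\bm y}$ are unit vectors in $L^2(\sigma)$, with inner products $K(\bx-\bx')$. Expanding $\|e_\bx-\sum_\ba\ell_\ba(\bx)e_\ba\|^2\ge0$ and using $\sum_\bb G_{\ba\bb}\ell_\bb(\bx)=K(\bx-\ba)$ gives
\begin{align}\label{bessel}
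\sum_{\ba,\bb}G_{\ba\bb}\,\ell_\ba(\bx)\ell_\bb(\bx)\le1.
\end{align}

\emph{Rotation.} We now share out the left side of (\ref{bessel}) among the points of $P$. Choose $w_{\ba\ba}\ge0$ so that $\sum_\bb w_{\ba\bb}=1$. Set $\bm\omega_{\ba\ba}=\bm0$ and, for $\bb\ne\ba$,
\begin{align*}
\bm\omega_{\ba\bb}=\mathrm{sgn}(G_{\ba\bb})\,\frac{\theta(\bb-\ba)}{\|\bb-\ba\|_1}\,\mathrm{sgn}(\bb-\ba).
\end{align*}
Then $w_{\bb\ba}=w_{\ba\bb}$, $\bm\omega_{\bb\ba}=-\bm\omega_{\ba\bb}$, $\|\bm\omega_{\ba\bb}\|_\infty\le\pi/4$, and
\begin{align}\label{match}
w_{\ba\bb}\sin\big(\bm\omega_{\ba\bb}^T(\bb-\ba)\big)=G_{\ba\bb},\qquad\bb\ne\ba.
\end{align}
Define
\begin{align}
p_\ba&=\sum_{\bb\in P}w_{\ba\bb}\,u_{\ba\bb}^2,\label{sos}\\
u_{\ba\bb}(\bx)&=\ell_\ba(\bx)\cos\big(\bm\omega_{\ba\bb}^T(\bx-\ba)\big)\nonumber\\
&\quad+\ell_\bb(\bx)\sin\big(\bm\omega_{\ba\bb}^T(\bb-\bx)\big).\nonumber
\end{align}
Since $u_{\ba\bb}(\ba)=1$ for all $\bb$, we have $p_\ba(\ba)=1$.

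Write $\alpha=\bm\omega_{\ba\bb}^T(\bx-\ba)$ and $\beta=\bm\omega_{\ba\bb}^T(\bb-\bx)$. Then $u_{\ba\bb}=\ell_\ba\cos\alpha+\ell_\bb\sin\beta$ and $u_{\bb\ba}=\ell_\bb\cos\beta+\ell_\ba\sin\alpha$, so
\begin{align*}
u_{\ba\bb}^2+u_{\bb\ba}^2=\ell_\ba^2+\ell_\bb^2+2\ell_\ba\ell_\bb\sin(\alpha+\beta).
\end{align*}
Here $\alpha+\beta=\bm\omega_{\ba\bb}^T(\bb-\ba)$ does not depend on $\bx$. Multiply by $w_{\ba\bb}/2$ and sum over all $\ba,\bb$. By (\ref{match}) and (\ref{bessel}),
\begin{align*}
\sum_\ba p_\ba=\sum_\ba\ell_\ba^2+\sum_{\ba\ne\bb}G_{\ba\bb}\ell_\ba\ell_\bb\le1.
\end{align*}

The sines and cosines shift each coordinate of the spectrum by at most $1/8$. Hence $u_{\ba\bb}^2$ has spectrum in the square of half-side $2(1/\sqrt2+1/8)<5/3$. The series (\ref{sos}) converges uniformly and in $L^1$, so $p_\ba$ is continuous and integrable, with spectrum in the same square. Finally, every step commutes with translations that preserve $P$.
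\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop.det}}\label{app.det}
Let $\Delta_0=3.36/(n-1)$. Apply Lemma \ref{lem.plane} to $P=(T+\mathbb Z^2)/\Delta_0$ and put
\begin{align*}
\tilde q_i(\ff)=\sum_{\ba\in(\ff_i+\mathbb Z^2)/\Delta_0}p_\ba(\ff/\Delta_0).
\end{align*}
Then $\tilde q_i\ge0$, $\sum_i\tilde q_i\le1$ and $\tilde q_i(\ff_i)=1$. By the translation property, $\tilde q_i$ is the periodization of one integrable band-limited function. That function is its own convolution with a suitable Schwartz function, so $\tilde q_i$ is continuous. The Fourier coefficients of a periodization are samples of the Fourier transform. Hence $\tilde q_i$ is a polynomial of degree at most
\begin{align*}
\frac5{3\Delta_0}=\frac{n-1}2-\frac{n-1}{252}\le\frac{n-1}2-2M.
\end{align*}

We localize it with the Fej\'er kernel
\begin{align*}
\kappa(x)=\Big(\frac{\sin\pi Mx}{M\sin\pi x}\Big)^2=1-\frac2{M^2}\sum_{l,l'=1}^M\sin^2\big(\pi(l-l')x\big),
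\end{align*}
which has degree $M-1$ and integral $1/M$. For $|x|\le\frac12$ it satisfies $0\le\kappa(x)\le1-c\min\{1,M^2x^2\}$. Indeed, for $|x|\ge1/M$ the first expression is at most $1/4$. For $|x|\le1/M$, each term of the sum with $|l-l'|\le M/2$ is at least $4(l-l')^2x^2$.

Let $\kappa_i(\ff)=\kappa(f_1-f_{1i})\kappa(f_2-f_{2i})$, where $\ff_i=(f_{1i},f_{2i})$, and put $q_i=\tilde q_i\kappa_i$. This has the required degree, and $q_i(\ff_i)=1$. Moreover $\int q_i\le M^{-2}$ and $\sum_iq_i\le\max_i\kappa_i$. As $M\ge n/600$, these give (\ref{q1}) and (\ref{q2}).\hfill\IEEEQED

\subsection{Proof of Proposition \ref{prop.rand}}\label{app.rand}
The following deterministic lemma replaces the unit ball of $N$ by a small finite set.

\begin{lem}[Proof in Section \ref{app.lin}]\label{lem.lin}
There are a numerical constant $C_1\ge1$ and a set $\mathcal U\subset\mathbb R^J$, depending only on $T$ and $n$, with $|\mathcal U|\le200n^2$ and the following properties. Each $\bm u\in\mathcal U$ satisfies
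\begin{align}\label{types}
\|\bm u\|_\infty\le C_1/n\quad\text{or}\quad\|\bm u\|_2\le C_1\sqrt r/n.
\end{align}
For all $\bm\xi\in\mathbb R^J$ and all measures $\bm\nu$,
\begin{align}\label{lin}
\Big|\sum_{\bk\in J}\xi_\bk(\F\bm\nu)_\bk\Big|\le N(\bm\nu)\max_{\bm u\in\mathcal U}\langle\bm\xi,\bm u\rangle.
\end{align}
\end{lem}

Take $c_0\le\frac12(48C_1)^{-2}$. Let $\rho=s/n^2$, so that $\rho\le1/16$, and let $\delta_\Omega$ be the indicator of $\Omega$. The set $\mathcal B=\{\mathrm{Re}\,\F\bm\nu:N(\bm\nu)\le1\}$ lies in the $\ell_1$ unit ball. Put
\begin{align*}
S=\sup_{\bx\in\mathcal B}\sum_{\bk\in J}(\delta_\Omega(\bk)-\rho)|x_\bk|.
\end{align*}
If $S\le1/16$, then $\|\bx_\Omega\|_1\le1/8$ on $\mathcal B$. Applying this to $\bm\nu$ and $-j\bm\nu$, and rescaling, gives (\ref{nsp}). It remains to bound $\mathbb P(S>1/16)$.

Let $\Omega'$ be an independent copy of $\Omega$. The variables $\xi_\bk=\delta_\Omega(\bk)-\delta_{\Omega'}(\bk)$ are independent and symmetric. For $t=48L$,
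\begin{align}
\mathbb Ee^{tS}&\le\mathbb E\sup_{\bx\in\mathcal B}e^{t\sum_\bk\xi_\bk|x_\bk|}\nonumber\\
&\le\mathbb E\sup_{\bx\in\mathcal B}e^{t\langle\bm\xi,\bx\rangle}\le\sum_{\bm u\in\mathcal U}\mathbb Ee^{t\langle\bm\xi,\bm u\rangle}.\label{mgf}
\end{align}
The first inequality is Jensen's, and the third is (\ref{lin}). The second is a case of the contraction principle \cite[Theorem 4.12]{lt}, and it has a direct proof. For bounded real functions $A$ and $B$,
\begin{align*}
\sup e^{A+|B|}+\sup e^{A-|B|}\le\sup e^{A+B}+\sup e^{A-B},
\end{align*}
because the first term on the left is the larger term on the right, and the second is at most the smaller. Conditioning on everything but the sign of one $\xi_\bk$, we can thus remove the absolute values one at a time.

Now $\mathbb Ee^{y\xi_\bk}=1+2\rho(1-\rho)(\cosh y-1)$. This is at most $e^{2\rho y^2}$ for $|y|\le1$, and at most $e^{y^2/2}$ for all $y$. Use the first bound when $\|\bm u\|_\infty\le C_1/n$. This is allowed because $L\le\sqrt{c_0}\,n$ gives $tC_1/n\le1$. Use the second bound in the other case of (\ref{types}). In both cases,
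\begin{align*}
\log\mathbb Ee^{t\langle\bm\xi,\bm u\rangle}\le2C_1^2t^2\,\frac{\max\{r,s\}}{n^2}\le L.
\end{align*}
By (\ref{mgf}) and Markov's inequality,
\begin{align*}
\mathbb P(S>1/16)\le200n^2e^{L-3L}=200\epsilon^2/n^2\le\epsilon/4.
\end{align*}

For a uniform set of size $s$, note that failure of (\ref{nsp}) persists when $\Omega$ is enlarged. The Bernoulli set has at least $s$ elements with probability at least $1/2$, since an integer mean of a binomial law is a median \cite{kaas}. The failure probability therefore at most doubles.\hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem.tail}}\label{app.tail}
We bound $K_0$ on three ranges and then count points.

\emph{Main lobe.} Let $\gamma=\pi^2-8<2$. For $|x|\le1$, Euler's product for the cosine gives
\begin{align*}
0\le K_0(x)=\prod_{l\ge1}\Big(1-\frac{8x^2}{(2l+1)^2}\Big)\le e^{-\gamma x^2}.
\end{align*}
Suppose $|x|,|x'|<1$ and $|x-x'|\ge1$. Write $|x|=\frac12+y$, so that $|x'|\ge\frac12-y\ge0$. Using $\cosh z\le e^{z^2/2}$, we get
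\begin{align}
K_0(x)+K_0(x')&\le2e^{-\gamma/4}e^{-\gamma y^2}\cosh(\gamma y)\nonumber\\
&\le2e^{-\gamma/4}<1.26.\label{lobe0}
\end{align}

\emph{First side lobe.} For $1\le x\le2$,
\begin{align}\label{lobe1}
|K_0(x)|\le0.072,\qquad\frac{|K_0(x)|}{\sin(\pi x/4)}\le0.092.
\end{align}
If $x\le7/6$, then $|\sqrt2x-\frac32|\le0.15$. Hence $|K_0(x)|\le\sin(0.15\pi)/7<0.065$, and $0.065\sqrt2<0.092$. If $x\ge7/6$, then $\sin(\pi x/4)>0.79$, so the first bound implies the second. For the first, put $y=2-\sqrt2x<\frac12$. If $y\le0$, then $|K_0(x)|\le1/15$. Otherwise Euler's product gives $0\le\cos\pi y\le1-4y^2$, and
\begin{align*}
|K_0(x)|\le\frac{1-4y^2}{15-16y+4y^2}\le0.072.
\end{align*}
The last step holds because $4.288y^2-1.152y+0.08$ has negative discriminant.

\emph{Tail.} A telescoping sum gives
\begin{align}\label{lobe2}
\sum_{l\ge2}\sup_{x\ge l}|K_0(x)|\le\sum_{l\ge2}\frac1{8(l-\frac12)(l+\frac12)}=\frac1{12}.
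\end{align}

\emph{Counting.} Translate so that $\ba=\bm0$. Every other point of $P$ lies in one of four half-strips, where exactly one coordinate has modulus less than $1$, or in one of four quadrants, where neither does.

Cut the half-strip $[1,\infty)\times(-1,1)$ into the cells $[l,l+1)\times(-1,1)$. Points of $P$ in the same cell differ by at least $1$ in the second coordinate. So a cell holds at most two points, and their factors $K_0(b_2)$ sum to at most $1.26$ by (\ref{lobe0}). Also $\sin\theta(\bb)\ge\sin(\pi b_1/4)$ in the first cell, and $\sin\theta(\bb)=1$ in the others. The other half-strips are symmetric to this one. In the quadrants $\sin\theta(\bb)=1$, and each half-open unit square holds at most one point. By (\ref{lobe1}) and (\ref{lobe2}), the sum in (\ref{tail}) is at most
\begin{align*}
4(1.26)\Big(0.092+\frac1{12}\Big)+4\Big(0.072+\frac1{12}\Big)^2,
\end{align*}
which is less than $0.884+0.097<0.99$.\hfill\IEEEQED

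\subsection{Proof of Lemma \ref{lem.lin}}\label{app.lin}
We use Bernstein's inequality \cite[Ch.~X]{zygmund}: each first partial derivative of $g\in\mathcal P$ is bounded by $\pi n\|g\|_\infty$. In particular, the equispaced $7n\times7n$ grid $\mathcal G$ satisfies $\|g\|_\infty\le\max_{\mathcal G}|g|+\frac\pi7\|g\|_\infty$, and hence $\|g\|_\infty\le2\max_{\mathcal G}|g|$.

Let $g\in\mathcal P$ have coefficients $\bm\xi$, and define
\begin{align*}
\I g(\ff)=\sum_iq_i(\ff)\Big[g(\ff_i)&+g^{10}(\ff_i)\frac{\sin2\pi M(f_1-f_{1i})}{2\pi M}\\
&+g^{01}(\ff_i)\frac{\sin2\pi M(f_2-f_{2i})}{2\pi M}\Big].
\end{align*}
Then $\I g\in\mathcal P$ and $\|\I g\|_\infty\le C\|g\|_\infty$. Each $q_i$ takes values in $[0,1]$ and equals $0$ or $1$ at every point of $T$, so its gradient vanishes on $T$. Therefore $g-\I g$ and its gradient vanish on $T$. Taylor's formula, Bernstein's inequality applied twice, and (\ref{q2}) give
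\begin{align*}
|(g-\I g)(\ff)|&\le C\|g\|_\infty\min\{1,n^2\mathrm{dist}(\ff,T)^2\}\\
&\le C\|g\|_\infty W(\ff).
\end{align*}
Splitting $g=(g-\I g)+\I g$ and using (\ref{pairing}), we obtain
\begin{align}\label{forms}
\Big|\int g\,d\bm\nu\Big|\le N(\bm\nu)\max\Big\{\frac Cn\max_{\mathcal G}|g|,\ \max_{\bk\in J}|(\widehat{\I g})_\bk|\Big\}.
\end{align}
The left side equals that of (\ref{lin}). The right side involves $50n^2$ complex linear forms in $\bm\xi$. Those from the grid have coefficients of modulus $C/n$. We claim that the others have coefficient vectors of Euclidean norm at most $C\sqrt r/n$.

As in Gallagher's proof of the large sieve \cite{gallagher}, apply $|\varphi(x)|\le\int_x^{x+1/n}(n|\varphi|+|\varphi'|)$ in each variable to get
\begin{align*}
|g(\ff_i)|\le\int_{\ff_i+[0,\frac1n]^2}\big(n^2|g|+n|g^{10}|+n|g^{01}|+|g^{11}|\big).
\end{align*}
These squares are disjoint, with total area $r/n^2$. By Cauchy--Schwarz and Parseval, $\sum_i|g(\ff_i)|\le Cn\sqrt r\|\bm\xi\|_2$. The same bound holds with $g^{10}/n$ or $g^{01}/n$ in place of $g$. By (\ref{q1}),
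\begin{align*}
|(\widehat{\I g})_\bk|\le\int_{\mathbb T^2}|\I g|\le\frac{C\sqrt r}n\|\bm\xi\|_2,
\end{align*}
which proves the claim.

Finally, replace each complex form $z$ in (\ref{forms}) by the four real forms $\pm2\,\mathrm{Re}\,z$ and $\pm2\,\mathrm{Im}\,z$, whose maximum is at least $|z|$. Their coefficient vectors make up $\mathcal U$.\hfill\IEEEQED

\end{document}
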